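\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{condition}{Condition}

\title{Learning Mixtures of Graphs from Epidemic Cascades:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering two weighted undirected graphs from
unlabeled epidemic cascades, each of which spreads on one of the two graphs
with equal probability. Hoffmann, Basu, Goel and Caramanis showed that this can
be done efficiently if the union of the graphs is connected and has at least
three edges, and the two weights of each edge are separated.

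We give a short, self-contained proof of their theorem. It rests on one fact:
the product of two centered edge indicators has the same mean in both graphs,
so we may condition on an infection even though this biases the hidden label.
One estimator and one error bound then cover every edge of every graph. The
dependence of the sample complexity on the separation $\Delta$ and the least
weight $p_{min}$ also improves, from $\Delta^{-4}p_{min}^{-6}$ to
$\min(\Delta,p_{min})^{-4}$.
\end{abstract}

\section{Introduction}

A disease or a rumor that travels through a network leaves a trace, called a
cascade, and enough cascades determine the network. Guarantees for this inverse
problem were obtained by Netrapalli and Sanghavi \cite{NS} in discrete time,
and by Abrahao et al.\ \cite{ACKP} and Daneshmand et al.\ \cite{DGSS} in
continuous time.

In these works all cascades share one graph. Hoffmann, Basu, Goel and Caramanis
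\cite{HBGC} allowed two graphs, with a hidden fair coin selecting the graph of
each cascade, and their main theorem recovers both. Their proof, the only one
we know of, solves one system of moment equations at nodes of degree at least
three and another at nodes of degree two. The second involves a third moment,
and a cancellation that is verified by expanding polynomials. The local
solutions are assembled by a five-case initialization and a three-case
induction, and the triangle is treated separately. Each of the two systems then
receives its own perturbation analysis.

Related mixtures are well understood in crowdsourcing, where the answers of two
workers have correlation $\theta_i\theta_j$ whatever the true answer is. Three
such products determine $|\theta_i|$. This device goes back to Spearman's
one-factor model, and is known as triangular estimation \cite{BC} or the
triplet method \cite{Fu}. Bonald and Combes \cite{BC} obtain from it a sample
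complexity with the same fourth power as below, and Ma et al.\ \cite{MOSS}
study the case where only some pairs of workers are observed together. In
\cite{BC,MOSS}, the pattern of observed answers says nothing about the hidden
label. A cascade is different: it reaches an edge away from its source only
through other infections, and these favor one of the two graphs. Our point is
that this bias does no harm.

\subsection{Contributions}

We reprove the main theorem of \cite{HBGC}, using no outside result other than
Hoeffding's inequality.

\noindent\textbf{One identity:} Both moment calculations of \cite{HBGC} are
instances of Lemma~\ref{lem:identity}, whose proof is that a sign squares
to~$1$.

\noindent\textbf{One step per edge:} We place each edge in a triple and apply
the same formula to all triples. No initialization routine is needed, and the
triangle is not an exception.

\noindent\textbf{Sample Complexity:} The three products in a triple obey a
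common bound on their \emph{relative} error. This replaces both perturbation
analyses by a few lines, and gives explicit constants and a better dependence
on $p_{min}$.

\medskip
We keep from \cite{HBGC} the conditioning on the source, the use of paths
through nodes of degree two, the square-root formula and the rule for
propagating signs. With infinitely many samples our formulas agree with theirs.
What is new is their derivation, their assembly and their error analysis.

\section{Preliminaries}

The model is that of \cite{HBGC}.

\subsection{Mixture Model}

Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be undirected graphs on $N$ nodes, and let
$E=E_1\cup E_2$. A pair of nodes $e$ has weight $p_e\in[0,1]$ in $G_1$ and
$q_e\in[0,1]$ in $G_2$, where weight $0$ means that the edge is absent. Let
$p_{min}$ be the least nonzero weight. The mixture is
\emph{$\Delta$-separated} if $|p_e-q_e|\ge\Delta$ for all $e\in E_1\cap E_2$.
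We write
\[
X_e=\frac{p_e+q_e}{2},\qquad D_e=\frac{p_e-q_e}{2},\qquad
\gamma=\min_{e\in E}|p_e-q_e| .
\]
An edge that lies in only one graph has $|p_e-q_e|\ge p_{min}$, so
$\gamma\ge\min(\Delta,p_{min})$. Moreover,
\begin{equation}\label{eq:basic}
\gamma/2\le |D_e|\le\min(X_e,1/2)\qquad\text{for all } e\in E .
\end{equation}

\subsection{Dynamics of the Spreading Process}

\paragraph{Component Selection:} Each cascade draws a uniform sign $\sigma$.
It uses $G_1$ if $\sigma=1$ and $G_2$ if $\sigma=-1$, so that $e$ has weight
$X_e+\sigma D_e$.

\paragraph{Epidemic Spreading:} A source $U$, uniform on $V$ and independent of
$\sigma$, is infected at time $0$. The other nodes start out susceptible. A
node infected at time $t$ makes one attempt on each neighbor that is
susceptible at time $t$, and is then removed for good. Attempts succeed
independently, with probability the weight of the edge, and a success makes the
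neighbor infected at time $t+1$.

Each edge is tried at most once, so we may toss all coins in advance, as in
Kempe, Kleinberg and Tardos \cite{KKT}. Given $(\sigma,U)$, let the
\emph{coins} $\xi_e\in\{0,1\}$ be independent with means $X_e+\sigma D_e$. An
attempt along $e$ succeeds exactly when $\xi_e=1$.

\subsection{Observation Model}

We receive $M$ independent cascades. Each sample lists all successful attempts
$u\to v$ with their times, including simultaneous successes on the same node.
It therefore shows the source and the coin of every edge that was tried. It
does not show $\sigma$.

For a random variable $W$ and an event $H$, let $\avg[W\mid H]$ be the average
of $W$ over the cascades in which $H$ occurs, or $0$ if there are none.

\subsection{Learning Objective}

Estimates $\hat p,\hat q$ have \emph{precision} $\epsilon$ if
$|\hat p_e-p_e|<\epsilon$ and $|\hat q_e-q_e|<\epsilon$ for all pairs $e$,
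possibly after exchanging the names of $G_1$ and $G_2$. The task in
\cite{HBGC} is to achieve this for $\epsilon<\min(\Delta,p_{min})$. As in
\cite{HBGC}, whose subroutines take empirical averages as inputs, running time
does not include reading the samples: each average counts as one step.

\subsection{Why are three edges enough?}

The mean $X_{ua}$ is the probability that $u$ infects $a$ when $u$ is the
source, so the real unknowns are the $D_e$. For any three edges,
\[
D_e^2=\frac{(D_eD_f)(D_eD_g)}{D_fD_g},
\]
and the sign of $D_eD_f$ tells us the sign of $D_e$ from that of $D_f$. It thus
suffices to extend any two adjacent edges to a triple whose three pairwise
products can be measured.

\section{Main Result}

\begin{condition}\label{cond:conn}
The union graph $(V,E)$ is connected and $|E|\ge3$.
\end{condition}

\begin{condition}\label{cond:sep}
The mixture is $\Delta$-separated for some $\Delta\in(0,1]$.
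\end{condition}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:conn} and~\ref{cond:sep}, and let
$0<\epsilon\le\gamma$ and $0<\delta<1$. Given
\[
M\ \ge\ 2^{14}\,\frac{N}{\epsilon^2\gamma^4}\,\log\frac{4N^2}{\delta}
\]
cascades, Algorithm~\ref{algo} runs in time $O(N^2)$ and, with probability at
least $1-\delta$, returns the weights of both graphs with precision $\epsilon$.
\end{theorem}

\paragraph{Remark on the Original Statement:} Theorem~1 of \cite{HBGC} states
the sample complexity as
$O\big(\frac{N}{\epsilon^2\Delta^4}\log\frac N\delta\big)$. This suppresses a
factor $p_{min}^{-6}$, which appears in their Theorem~5. Since
$\gamma\ge\min(\Delta,p_{min})\ge\Delta\,p_{min}$, Theorem~\ref{thm:main}
implies both statements, over their whole range of $\epsilon$. If $E_1=E_2$ or
$p_{min}\ge\Delta$, then $\gamma\ge\Delta$ and our bound is free of $p_{min}$.
In general, no algorithm can avoid some dependence on $p_{min}$
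(Appendix~\ref{app}).

\section{Balanced Mixture of Undirected Graphs}

This section contains the entire proof of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{Learn both weights of every edge}\label{algo}
\hspace*{\algorithmicindent}\textbf{Input} Ordered vertex set $V$, and $M$ cascades\\
\hspace*{\algorithmicindent}\textbf{Output} Estimates $\hat p,\hat q$
\begin{algorithmic}[1]
\State $\hat X_{ua}\gets\avg[\xi_{ua}\mid U=u]$ for all $u<a$, and
       $\hat E\gets\{e:\hat X_e>0\}$
\State List $\hat E$ as $e_1,\dots,e_m$ so that each $e_\ell$ with $\ell\ge2$
       meets an earlier edge $f_\ell$; set $f_1=e_2$\label{line:order}
\For{$\ell=1,\dots,m$}
  \State $(e,f)\gets(e_\ell,f_\ell)$; choose $g$ and $H_{ef},H_{eg},H_{fg}$ in
         $(V,\hat E)$ as in Lemma~\ref{lem:triple}
  \State $\hat C_{ij}\gets\avg[(\xi_i-\hat X_i)(\xi_j-\hat X_j)\mid H_{ij}]$
         for the three pairs $\{i,j\}\subset\{e,f,g\}$
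  \State $s_e\gets1$ if $\ell=1$, and $s_e\gets s_f\sgn\hat C_{ef}$ otherwise
  \State $\hat D_e\gets s_e\sqrt{\hat C_{ef}\hat C_{eg}/\hat C_{fg}}$
\EndFor
\State \textbf{Return} $(\hat p_e,\hat q_e)=(\hat X_e+\hat D_e,\ \hat X_e-\hat D_e)$
       for $e\in\hat E$, and $(0,0)$ for all other pairs
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Algorithm~\ref{algo}}

The algorithm finds the edges and then visits each of them once. It computes
$|\hat D_e|$ afresh from a triple around $e$ and inherits only a sign from
earlier edges, so errors do not accumulate. All choices of edges and events are
made by a fixed rule that depends only on $\hat E$. If some step is undefined,
the algorithm reports failure.

For line~\ref{line:order}, list the edges in the order in which a breadth-first
search first scans them. For an edge scanned from $u$, let $f_\ell$ be the edge
by which $u$ was discovered, or $e_1$ if $u$ is the root. The edge $g$ of
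Lemma~\ref{lem:triple} is found by reading at most three entries in each of
three adjacency lists. Each iteration therefore takes $O(1)$ steps, and the
total time is $O(N^2)$.

\subsection{Learning Pairwise Products}

\begin{lemma}\label{lem:identity}
Let $i\ne j$ be edges, and let $H$ be an event of positive probability that is
determined by the source and the coins other than $\xi_i,\xi_j$. Then
\[
\EE\big[(\xi_i-X_i)(\xi_j-X_j)\mid H\big]=D_iD_j .
\]
\end{lemma}

\begin{proof}
Given $\sigma$ and $H$, the two factors are independent with means
$\sigma D_i$ and $\sigma D_j$. Their product has mean $\sigma^2D_iD_j=D_iD_j$,
whatever the value of $\sigma$.
\end{proof}

We call such an event $H$ a \emph{window} for $i,j$ if the sample shows whether
$H$ occurred, and both edges are tried whenever it does.

\begin{lemma}\label{lem:triple}
Assume Condition~\ref{cond:conn}, and let $e,f$ be two edges at a node $u$.
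Choose a third edge $g$, at $u$ if possible, and otherwise meeting $e$ or $f$.
Then for each ordering $i,j,k$ of $e,f,g$, the edges $i,j$ have a window
$H_{ij}$ with $\Pr(H_{ij})\ge|D_k|/N$.
\end{lemma}

\begin{proof}
The edge $g$ exists by Condition~\ref{cond:conn}. If $i$ and $j$ share a node
$w$, take $H_{ij}=\{U=w\}$, which has probability $1/N$.

If $i$ and $j$ are disjoint, then $g$ is not at $u$. So $u$ has degree two, and
the three edges form a path $a-u-v-c$ on four distinct nodes, with
$\{i,j\}=\{ua,vc\}$ and $k=uv$. Take $H_{ij}=\{U=u,\ \xi_{uv}=1\}$, the event
that $u$ is the source and infects $v$. On this event $ua$ is tried at time
$0$. Since $c$ is not a neighbor of $u$, it is still susceptible at time $1$,
and $vc$ is tried then. Finally, $\Pr(H_{ij})=X_k/N\ge|D_k|/N$ by
\eqref{eq:basic}.
\end{proof}

\paragraph{Conditioning on an Infection:} The second window biases $\sigma$,
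and even determines it if $uv$ lies in only one graph.
Lemma~\ref{lem:identity} is unaffected because the coins are centered at their
\emph{unconditional} means. Multiplying out its left side for the two kinds of
window gives the star and line identities of \cite[Equations (1) and (2)]{HBGC}.

\subsection{Correctness of Algorithm~\ref{algo}}

From now on we assume the hypotheses of Theorem~\ref{thm:main} and set
$\eta=\epsilon\gamma^2/64$.

\begin{lemma}\label{lem:correct}
Suppose that $\hat E=E$, that $|\hat X_e-X_e|\le\eta$ for all $e$, and that in
every iteration
\begin{equation}\label{eq:C}
|\hat C_{ij}-D_iD_j|\le 2\eta/|D_k|
\qquad\text{for each ordering $i,j,k$ of $e,f,g$.}
\end{equation}
Then the output has precision $\epsilon$.
\end{lemma}

\begin{proof}
Name the two graphs so that $D_{e_1}>0$. In a given iteration, write
$\hat C_{ij}=r_{ij}D_iD_j$. By \eqref{eq:C} and \eqref{eq:basic}, all three
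ratios satisfy
\[
|r_{ij}-1|\le\rho:=\frac{2\eta}{|D_eD_fD_g|}\le\frac{16\eta}{\gamma^3}
=\frac{\epsilon}{4\gamma}\le\frac14 .
\]
In particular $\hat C_{ef}$ has the sign of $D_eD_f$, so $s_e=\sgn D_e$ by
induction on $\ell$. Hence $\hat D_e=D_e\sqrt{r_{ef}r_{eg}/r_{fg}}$. The square
root lies between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$, and so
within $3\rho$ of $1$. Therefore
\[
|\hat D_e-D_e|\le3\rho|D_e|=\frac{6\eta}{|D_fD_g|}\le\frac{24\eta}{\gamma^2}
=\frac{3\epsilon}{8}.
\]
Both weights of $e$ thus have error at most $\eta+3\epsilon/8<\epsilon$. Pairs
outside $E$ are returned exactly.
\end{proof}

\subsection{Finite Sample Complexity}

\begin{claim}\label{cl:conc}
Let $W\in[-1,1]$ be a random variable and $H$ an event of positive probability,
both defined on one cascade. For $0<t\le1$,
\[
\Pr\big(|\avg[W\mid H]-\EE[W\mid H]|>t\big)\le2e^{-M\Pr(H)t^2/4}.
\]
\end{claim}

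\begin{proof}
Hoeffding's inequality \cite{Hoe} says that an average of $K$ independent
variables in $[-1,1]$ is farther than $t$ from its mean with probability at
most $2e^{-Kt^2/2}$. Apply it conditionally on the set of cascades in which $H$
occurs, with $K$ the size of this set (for $K=0$ the bound is trivial). Since
$K$ is binomial and $1-e^{-t^2/2}\ge t^2/4$,
\[
\EE\, e^{-Kt^2/2}=\big(1-\Pr(H)(1-e^{-t^2/2})\big)^M\le e^{-M\Pr(H)t^2/4}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the triples and windows that the algorithm would choose on the true
edge set $E$. These are not random. For each such window let
$\tilde C_{ij}=\avg[(\xi_i-X_i)(\xi_j-X_j)\mid H_{ij}]$, which is centered at
the true means. Consider the inequalities
\begin{equation}\label{eq:good}
|\hat X_e-X_e|\le\eta,\qquad |\tilde C_{ij}-D_iD_j|\le\eta/|D_k|,
\end{equation}
one for each pair of nodes and three for each iteration, at most $2N^2$ in all.
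Each is of the form treated in Claim~\ref{cl:conc}, by
Lemma~\ref{lem:identity} in the second case. Each has $t\le2\eta/\gamma\le1$
and, by Lemma~\ref{lem:triple}, $\Pr(H)t^2\ge\eta^2/N$. So they all hold,
except with probability at most $4N^2e^{-M\eta^2/(4N)}\le\delta$.

Suppose they do. A pair outside $E$ never transmits, while an edge has
$\hat X_e\ge\gamma/2-\eta>0$, so $\hat E=E$. Passing from $\tilde C_{ij}$ to
$\hat C_{ij}$ moves each of two factors in $[-1,1]$ by at most $\eta$. Hence
$|\hat C_{ij}-\tilde C_{ij}|\le2\eta\le\eta/|D_k|$, which together with
\eqref{eq:good} gives \eqref{eq:C}. Lemma~\ref{lem:correct} completes the
proof.
\end{proof}

\section{Conclusion}

A balanced mixture of two graphs can be learned by triangular estimation on the
edge coins, because the mean of a centered product does not depend on the
hidden label. This is also where balance matters. With unequal priors, the two
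weights of an edge are no longer symmetric about their mean, and conditioning
on an infection changes the mean of the product. We do not address the
extensions of \cite{HBGC} to unequal priors and directed graphs.

\appendix

\section{We need some dependence on $p_{min}$}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows, by
a standard two-point argument, that the constant in
$O\big(\frac{N}{\epsilon^2\Delta^4}\log\frac N\delta\big)$ has to depend on
$p_{min}$ when separation is required only on $E_1\cap E_2$.

\begin{claim}
Let $0<\epsilon<r\le1/16$. There are two mixtures satisfying
Conditions~\ref{cond:conn} and~\ref{cond:sep}, with $N=4$, $\Delta=1/2$ and
$p_{min}=r$, such that any algorithm achieving precision $\epsilon$ with
probability at least $3/4$ on both needs $M\ge1/(128\,\epsilon^2r)$.
\end{claim}

\begin{proof}
On a star with three edges, take
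\[
p=(\tfrac34+\theta,\ r,\ r),\qquad q=(\tfrac14-\theta,\ 0,\ 0),\qquad
\theta\in\{0,2\epsilon\}.
\]
No output has precision $\epsilon$ for both mixtures, so the two laws of the
$M$ samples must be at total variation distance at least $1/2$.

A sample is a function of the three coins and an independent uniform source.
Let $P_\theta$ be the law of the coins, and let $\nu_1,\nu_2$ be the laws of
the last two coins in $G_1,G_2$. For $x\in\{0,1\}$ and $z\in\{0,1\}^2$,
\[
|P_{2\epsilon}(x,z)-P_0(x,z)|=\epsilon\,|\nu_1(z)-\nu_2(z)|,\qquad
P_0(x,z)\ge\frac{\nu_1(z)+\nu_2(z)}{8}.
\]
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(P_{2\epsilon}\,\|\,P_0)\le16\epsilon^2\sum_z|\nu_1(z)-\nu_2(z)|
=32\epsilon^2\big(1-(1-r)^2\big)\le64\epsilon^2r .
\]
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the distance for
$M$ samples is at most $\sqrt{32M\epsilon^2r}$. This is at least $1/2$ only if
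$M\ge1/(128\,\epsilon^2r)$.
\end{proof}

\end{document}
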